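# Rerunning Random Configurations Reveals the Minimum of a Smooth Loss Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

How good would a model be if it were perfectly tuned? Lourie, He and Cho (2025) answer by fitting a parametric law to the scores from random search, assuming a locally quadratic loss and normal noise of constant variance. We determine how accurately the question can be answered without that model.

Suppose scores have bounded second moments. Suppose also that, near its optimum, the expected loss is an $s$-smooth function ($s>2$) of $\gamma$ features, with a nondegenerate minimum and a regular feature density. The features may be an unknown and merely measurable function of the hyperparameters. With $N$ runs scheduled in advance, the minimax error has order $N^{-s/(2s+\gamma)}$. Rerunning random configurations attains it without looking at a single hyperparameter, and knowing the features would not improve the rate. With sequential runs, the order is $N^{-1/2}$ for $\gamma<4$ and $N^{-s/(2s+\gamma-4)}$ for $\gamma>4$. At $\gamma=4$ our bounds differ by a factor of $\log N$. Finally, a single procedure has error $N^{-1/2+o(1)}$ on each fixed bounded subanalytic loss on a box, however degenerate its minimum.

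## 1 Introduction

A comparison between two models should reflect how each performs when well tuned. Scaling studies need the same quantity: Lourie et al. (2026) find that small-scale laws appear only after thorough tuning. A finite search does not reach the optimum, so the best possible loss has to be estimated.

Lourie, He and Cho (2025) estimate it from the scores of random search. Their *noisy quadratic distribution* has one parameter for the best loss, $\alpha$, and another for the effective number of hyperparameters, $\gamma$. Its justification is a limit theorem for noise-free scores, combined with a model of the noise. This leaves open how accurate such inferences can be, and how to spend a budget of runs on them.

Some assumption about the noise is unavoidable if each configuration is trained once. For example, scores in $\{0,1\}$ then reveal only the average loss over the search space. The usual alternative is to average several seeds per configuration and report the best average. However, among $n$ configurations even the best is typically $n^{-2/\gamma}$ above the optimum.

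We use the extra seeds differently. A product over the reruns of one configuration is an unbiased estimate of an exponential of its expected loss, whatever the noise distribution. This gives access to the Laplace transform of the *noise-free* score distribution. Smoothness then lets us extrapolate past the best configuration sampled.

> **The Cost of Learning the Best Possible Loss.** Assume bounded second moments and an $s$-smooth, nondegenerate minimum in $\gamma$ hidden features with a regular density (§2.1). The number of runs necessary and sufficient to estimate $\alpha$ within $\varepsilon$ has the following order.
>
> | Design | $\gamma<4$ | $\gamma=4$ | $\gamma>4$ |
> |---|---|---|---|
> | Parallel | $\varepsilon^{-2-\gamma/s}$ | $\varepsilon^{-2-\gamma/s}$ | $\varepsilon^{-2-\gamma/s}$ |
> | Sequential | $\varepsilon^{-2}$ | $\varepsilon^{-2}$, up to $\log^2(1/\varepsilon)$ | $\varepsilon^{-2-(\gamma-4)/s}$ |
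>
> The upper bounds use scores alone (Theorems A.4 and A.7). The lower bounds cover every procedure with the given type of design (Theorem A.8).

The parallel rate would be the same if the features were known. For $\gamma>4$, noise-free random search scores cannot improve on the sequential rate. We also recover $\gamma$, find how many reruns an optimal parallel design needs, and, under bounded fourth moments, give asymptotically exact confidence intervals.

The same transform handles minima that are not quadratic. On every bounded subanalytic surface on a box, one procedure comes within $N^{o(1)}$ of the parametric rate (Theorem A.9). This last guarantee is asymptotic for each surface and is not uniform.

## 2 A Theory Based on Reruns

This section describes the procedures and explains their rates. Formal statements and proofs are in §A.

### 2.1 Formalizing the Experiment

Let $\mu$ be a search distribution on a space $\mathbb X$. Training configuration $x$ with a fresh seed returns an independent score $Y$ with mean $g(x)$. After rescaling, our only assumption on its distribution is

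$$\mathbb E[Y^2\mid x]\le 1\quad\text{for all }x. \tag{1}$$

The shape and variance of the noise may depend on $x$. The target is $\alpha=\operatorname{ess\,inf}_\mu g$.

Fix an integer $\gamma\ge1$ and reals $s>2$ and $A\ge1$. An instance satisfying (1) belongs to $\mathcal S(\gamma,s,A)$ if there are a measurable *feature map* $\Psi:\mathbb X\to\mathbb R^\gamma$ and a ball $U$, with center $u_*$ and radius $1/A$, such that:

1. For $X\sim\mu$, the vector $\Psi(X)$ has a density $p$ on $U$, with $p(u_*)\ge1/A$ and $\|p\|_{C^{s-2}(U)}\le A$.
2. On $\Psi^{-1}(U)$ we have $g=f\circ\Psi$, where $\|f\|_{C^s(U)}\le A$, $f(u_*)=\alpha$, and $f(u)\ge\alpha+|u-u_*|^2/A$.
3. Elsewhere, $g\ge\alpha+A^{-3}$.

Here $C^t$ is the Hölder norm based on derivatives of order strictly less than $t$. Taking $\Psi$ to be the identity gives an ordinary nondegenerate minimum. A projection gives inactive hyperparameters, and a nonlinear map gives curved valleys. Away from the optimum, no smoothness is required.

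A procedure makes at most $N$ runs. It is *parallel* if it lists them, possibly at random, before seeing a score. A *sequential* procedure may use earlier scores to choose later runs. A procedure is *blind* if it draws configurations independently from $\mu$ and uses only their scores, grouped by configuration. It has *error* $\varepsilon$ on a class if $\mathbb P(|\hat\alpha-\alpha|\le\varepsilon)\ge3/4$ on every instance.

Our procedures for $\mathcal S$ may know $s$, $A$ and an integer bound $\bar\gamma\ge\gamma$. They do not know $\gamma$ or $\Psi$. We write

$$a=\gamma/2,\qquad \rho=s/2-1.$$

### 2.2 The Parallel Case

Consider the transform $M(\lambda)=\mathbb E e^{-\lambda g(X)}$. Laplace's method gives

$$\log M(\lambda)=-\alpha\lambda-a\log\lambda+\sum_{0\le j<\rho}b_j\lambda^{-j}+O(\lambda^{-\rho}). \tag{2}$$

This expression is linear in its unknown coefficients, so a few values of $\log M$ isolate $\alpha$. Define weights $w_0,\dots,w_m$ by

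$$\sum_{i=0}^m w_iz^i=(z-1)^2\prod_{1\le j<\rho}\frac{z-2^{-j}}{2-2^{-j}}. \tag{3}$$

Given a scale $\lambda\ge2$, put $\lambda_i=2^i\lambda$ and $r=\lambda_m^2$.

To estimate $M$, draw $X\sim\mu$, train it an independent $R\sim\operatorname{Poisson}(r)$ times, and form

$$W_i=\prod_{l=1}^{R}\left(1-\frac{\lambda_iY_l}{r}\right). \tag{4}$$

Then $\mathbb E[W_i\mid X]=e^{-\lambda_ig(X)}$ exactly. Let $\hat M_i$ be the average of $W_i$ over $n$ independent configurations, and set

$$\hat\alpha=-\frac1\lambda\sum_{i=0}^m w_i\log\hat M_i,\qquad
\tilde\gamma=2\log_2\frac{\hat M_2\hat M_0^2}{\hat M_1^3}. \tag{5}$$

Let $\hat\gamma$ be the integer nearest to $\tilde\gamma$. Whenever an estimate is undefined, we output $0$.

The bias of $\hat\alpha$ is $O(\lambda^{-s/2})$, and its fluctuations are $O(\lambda^{a/2-1}n^{-1/2})$. Each configuration costs about $\lambda^2$ runs. Balancing the two errors gives $\lambda=N^{2/(2s+\gamma)}$ and the rate $N^{-s/(2s+\gamma)}$.

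### 2.3 The Sequential Case

Most of those reruns go to poor configurations. Dropping them early saves runs, but distorts the transform. We therefore drop them at random and reweight the survivors.

Suppose a pilot estimate $\theta$ satisfies $|\theta-\alpha|\le1/\lambda$. Set

$$J=\lfloor\log_2\lambda\rfloor,\qquad p_0=2^{-\bar\gamma-1},\qquad v_j=\min\{j^2,(J+1-j)^2,J\}.$$

Each configuration starts with weight $B=1$. For $j=1,\dots,J$:

1. Train it with $4^jv_j$ fresh seeds. It *fails* stage $j$ if their average exceeds $\theta+3\cdot2^{-j}$.
2. If it fails, keep it with probability $p_0$ and divide $B$ by $p_0$. Otherwise drop it and set $B=0$. A configuration that does not fail continues with $B$ unchanged.

Survivors receive the Poisson runs in (4), and we use $BW_i$ in place of $W_i$. The mean is unchanged, and the variance bound grows by only a constant factor.

About a fraction $2^{-j\gamma/2}$ of configurations reach stage $j$, where each costs roughly $4^j$ runs. This explains the threshold at $\gamma=4$. Above it, the expected cost per configuration stays bounded as $\lambda$ grows.

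### 2.4 The Singular Case

The quadratic limit can fail even for polynomials. For $g(x)=x_1^2x_2^2$ on the unit square,

$$\mu(g\le t)=\sqrt t\,\bigl(1+\tfrac12\log(1/t)\bigr).$$

A broad class containing such examples is the *bounded subanalytic* functions, whose graphs are bounded subanalytic sets. It includes functions analytic on a neighborhood of the box and their finite maxima and minima. It also includes functions pieced together from finitely many of these by inequalities between them. Thus it allows kinks, jumps and optima on the boundary.

For these surfaces, $e^{\lambda\alpha}M(\lambda)$ expands in rational powers of $\lambda$ and integer powers of $\log\lambda$. The exponents are unknown, but there are only countably many candidates. In §A.5 we cancel a slowly growing list of them, which gives error $N^{-1/2+o(1)}$ for each fixed surface.

### 2.5 Applying the Theory

For $2<s\le4$, the estimator needs only three averages:

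$$\hat\alpha=\frac1\lambda\log\frac{\hat M_1^2}{\hat M_0\hat M_2}.$$

The parallel design uses on the order of $N^{4/(2s+\gamma)}$ seeds per configuration. Any parallel design whose rerun counts are all of smaller order has a worse rate (Theorem A.8(c)).

Uncertainty can be computed from the same runs. If $W_{li}$ is the value of $W_i$ for configuration $l$, define

$$\widehat{\mathrm{se}}^2=\frac1{\lambda^2n^2}\sum_{l=1}^n\Big(\sum_i w_i\frac{W_{li}}{\hat M_i}\Big)^2. \tag{6}$$

Suppose fourth moments are bounded and $\lambda$ exceeds its balanced value by a slowly growing factor. Then $\hat\alpha\pm1.96\,\widehat{\mathrm{se}}$ has asymptotic coverage 95%, uniformly over the class (Theorem A.5).

## 3 Related Work

Lourie, He and Cho (2025) introduced the program of reading $\alpha$ and $\gamma$ from random search scores. Their $\gamma$ quantifies the low effective dimension observed by Bergstra and Bengio (2012). We keep their targets and change the experiment and the estimator.

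The closest complexity results concern infinite-armed bandits. Wang et al. (2022) estimate the best mean under a tail condition with exponent $a$. Up to logarithms, they obtain complexities $\varepsilon^{-2-a}$ offline and $\varepsilon^{-\max(a,2)}$ online; see also Carpentier and Valko (2015). These are the values of our table at $s=2$. For every $s>2$ we improve the first exponent, and we improve the second whenever it exceeds $2$.

Regression methods use the configurations themselves. Akhavan, Gogolashvili and Tsybakov (2022) obtain the rate $N^{-s/(2s+d)}$ for the minimum of a smooth, strongly convex function of $d$ variables under independent sampling. Adam, Giulini and Lévy-Leduc (2026) replace $d$ by the number of active coordinates, up to logarithms. By allowing reruns, we handle an unknown nonlinear feature map with no logarithmic loss. In known smooth coordinates, sequential designs reach $N^{-1/2}$ (Belitser, Ghosal and van Zanten, 2012). Theorem A.8 shows that hidden features rule this out when $\gamma>4$.

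Estimating $\alpha$ is also an endpoint problem. Hall (1982) treats noise-free data, and the threshold at tail exponent $2$ is classical in that setting. Girard, Guillou and Stupfler (2012) use high-order moments, an idea close to our three-point formula. With one normally perturbed observation per unit, Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021) obtain logarithmic rates.

Several of our tools are standard. Equation (4) is the Poisson estimator from Monte Carlo simulation (see Beskos et al., 2006), and (3) is Richardson extrapolation. The screening combines staged elimination, as in successive halving (Karnin, Koren and Somekh, 2013), with Russian roulette reweighting. Expansions in powers and logarithms underlie singular learning theory (Watanabe, 2009). The lower bounds use Le Cam's two-point method.

## 4 Conclusion

For a smooth, nondegenerate minimum in hidden features, scores from rerun random configurations estimate the best possible loss at the minimax rate. The one exception is a possible logarithmic loss for sequential designs at $\gamma=4$. Bounded second moments replace the normal noise model.

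The results concern rates, and we have neither optimized the constants nor run experiments. The minimax procedures take the smoothness as known, while the subanalytic procedure may need an enormous budget before its guarantee takes effect. Choosing $\lambda$ from data and exploiting very small seed noise are natural next steps.

## References

- Adam, Giulini, Lévy-Leduc (2026). Optimal minimization of an unknown function in a nonparametric multivariate regression model thanks to a dimension reduction approach. arXiv:2608.04566.
- Akhavan, Gogolashvili, Tsybakov (2022). Estimating the minimizer and the minimum value of a regression function under passive design. arXiv:2211.16457.
- Belitser, Ghosal, van Zanten (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.*
- Bergstra, Bengio (2012). Random search for hyper-parameter optimization. *JMLR*.
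- Beskos, Papaspiliopoulos, Roberts, Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- Brunel, Klusowski, Yang (2021). Estimation of convex supports from noisy measurements. *Bernoulli*.
- Carpentier, Valko (2015). Simple regret for infinitely many armed bandits. *ICML*.
- Comte, Lion, Rolin (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*
- Girard, Guillou, Stupfler (2012). Estimating an endpoint with high-order moments. *TEST*.
- Goldenshluger, Tsybakov (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.*
- Hall (1982). On estimating the endpoint of a distribution. *Ann. Statist.*
- Karnin, Koren, Somekh (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Lourie, He, Cho (2025). Hyperparameter loss surfaces are simple near their optima. *COLM*; arXiv:2510.02721.
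- Lourie, Cho, Ullrich, Lotfi (2026). Small-scale experiments: Are we there yet? arXiv:2608.11859.
- Wang, Baharav, Han, Jiao, Tse (2022). Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.
- Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

## A Proofs & Theorems

In §§A.1–A.4, constants depend only on $s,A,\bar\gamma$ and any fixed failure probability. In particular, they have no further dependence on $\mathbb X$. Write

$$H(\lambda)=e^{\lambda\alpha}M(\lambda)=\mathbb E e^{-\lambda(g(X)-\alpha)}.$$

### A.1 The Transform

**Proposition A.1.** *On $\mathcal S(\gamma,s,A)$, expansion (2) holds uniformly for $\lambda\ge1$, with $|b_j|\le C$. Moreover, $H(\lambda)\asymp\lambda^{-a}$ for $\lambda\ge1$, and $\mu(g\le\alpha+t)\le Ct^a$ for $t>0$.*

*Proof.* Configurations outside $\Psi^{-1}(U)$ contribute at most $e^{-\lambda/A^3}$ to $H$. Inside, substitute $u=u_*+\tau v$ with $\tau=\lambda^{-1/2}$. Taylor's theorem gives $\lambda(f(u)-\alpha)=q(v)+E(v)$, where $q$ is the quadratic term and

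$$E(v)=\sum_{3\le k<s}\tau^{k-2}f_k(v)+O(\tau^{s-2}|v|^s).$$

Similarly,

$$p(u)=\sum_{0\le k<s-2}\tau^k\pi_k(v)+O(\tau^{s-2}|v|^{s-2}).$$

The polynomials $f_k$ and $\pi_k$ are homogeneous of degree $k$ and have bounded coefficients.

Both $q$ and $q+E$ are at least $|v|^2/A$. Hence, with $l_0=\lceil s\rceil$,

$$e^{-q-E}=e^{-q}\sum_{l<l_0}\frac{(-E)^l}{l!}+O\big(|E|^{l_0}e^{-|v|^2/A}\big).$$

Since $|E|\le C\tau^{\min(1,s-2)}(1+|v|)^s$, multiplying the expansions yields

$$p(u)e^{-q-E}=e^{-q(v)}\sum_{0\le k<s-2}\tau^kP_k(v)+O\big(\tau^{s-2}(1+|v|)^Ce^{-|v|^2/A}\big).$$

In every polynomial term, the degree in $v$ has the same parity as the power of $\tau$. So $P_k$ is odd when $k$ is odd.

Integrate over $|v|\le1/(A\tau)$, and extend the integrals of the main terms to $\mathbb R^\gamma$ at exponentially small cost. The odd terms vanish, leaving

$$H(\lambda)=\lambda^{-a}\Big(\sum_{0\le j<\rho}c_j\lambda^{-j}+O(\lambda^{-\rho})\Big),\qquad c_0=p(u_*)\int e^{-q}\asymp1.$$

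Taking logarithms proves (2) and $H\asymp\lambda^{-a}$ for large $\lambda$. For bounded $\lambda$, both follow from $|g|\le1$.

Finally, $\mu(g\le\alpha+t)\le eH(1/t)\le Ct^a$ for $t\le1$. The bound is trivial for $t>1$. ∎

**Proposition A.2.** *Under (1) alone, if $r\ge\lambda_i^2$, then*

$$\mathbb E[W_i\mid x]=e^{-\lambda_ig(x)},\qquad \mathbb E[W_i^2\mid x]\le e\cdot e^{-2\lambda_ig(x)}.$$

*Proof.* For integrable i.i.d. variables $Z_l$ independent of $R$, conditioning on $R$ gives

$$\mathbb E\prod_{l\le R}Z_l=\exp\{r(\mathbb EZ_1-1)\}. \tag{7}$$

Apply this to $1-\lambda_iY_l/r$ and to its square. The exponents are $-\lambda_ig(x)$ and $-2\lambda_ig(x)+\lambda_i^2\mathbb E[Y^2\mid x]/r$. ∎

On $\mathcal S$, the two propositions show that $V_i=W_i$ satisfies

$$\mathbb EV_i=M(\lambda_i),\qquad \mathbb EV_i^2\le C\lambda^aM(\lambda_i)^2\qquad(0\le i\le m). \tag{8}$$

**Proposition A.3.** *On $\mathcal S(\gamma,s,A)$, compute (5) from $n$ independent copies of any vector satisfying (8). Fix $\zeta>0$. If $\lambda$ and $n/\lambda^a$ exceed a sufficiently large constant, then with probability at least $1-\zeta$,*

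$$\hat\gamma=\gamma,\qquad|\hat\alpha-\alpha|\le C\big(\lambda^{-s/2}+\lambda^{a/2-1}n^{-1/2}\big).$$

*Proof.* By Chebyshev's inequality, with probability at least $1-\zeta$,

$$\max_i|\hat M_i/M(\lambda_i)-1|\le C\sqrt{\lambda^a/n}\le1/2.$$

On this event, $\log\hat M_i=\log M(\lambda_i)+O(\sqrt{\lambda^a/n})$.

The polynomial (3) has a double root at $1$, has roots at $2^{-j}$ for $1\le j<\rho$, and equals $1$ at $2$. Therefore

$$\sum_i w_i=\sum_i iw_i=\sum_i w_i2^{-ij}=0,\qquad\sum_i w_i2^i=1.$$

By (2), $\sum_iw_i\log M(\lambda_i)=-\alpha\lambda+O(\lambda^{-\rho})$. Dividing by $\lambda$ proves the bound on $\hat\alpha$.

Likewise, $\log M(4\lambda)-3\log M(2\lambda)+2\log M(\lambda)=a\log2+O(\lambda^{-\min(1,\rho)})$. Hence $|\tilde\gamma-\gamma|<1/2$. ∎

### A.2 The Parallel Case

**Theorem A.4.** *There is a blind parallel procedure, depending only on $N,s,\bar\gamma$, with the following guarantee. For $N\ge N_0(s,A,\bar\gamma)$, every $\gamma\le\bar\gamma$, and every instance in $\mathcal S(\gamma,s,A)$, with probability at least $0.9$,*

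$$\hat\gamma=\gamma,\qquad|\hat\alpha-\alpha|\le CN^{-s/(2s+\gamma)}.$$

*Proof.* Split the budget equally into $\bar\gamma$ parts. In part $k$, use

$$\lambda=N^{2/(2s+k)},\qquad n=\lfloor N/(100\bar\gamma r)\rfloor.$$

Draw the Poisson counts in advance, and skip the part if they exceed its budget. By Markov's inequality, this has probability at most $0.01$.

For $k\ge\gamma$, we have $\lambda^a/n\le CN^{(\gamma+4)/(2s+k)-1}\to0$, because $s>2$. So Proposition A.3, with $\zeta=0.01$, applies to parts $\bar\gamma$ and $\gamma$.

Take $\hat\gamma$ from part $\bar\gamma$, and report $\hat\alpha$ from part $\hat\gamma$. In part $\gamma$, both error terms have order $N^{-s/(2s+\gamma)}$. ∎

As usual, the median of $O(\log(1/\zeta))$ independent repetitions reduces the failure probability to $\zeta$.

**Theorem A.5.** *Consider instances in $\mathcal S(\gamma,s,A)$ that also satisfy $\mathbb E[Y^4\mid x]\le A$. Compute (5) and (6) from (4), with*

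$$\lambda\to\infty,\qquad n/\lambda^a\to\infty,\qquad n/\lambda^{a+s-2}\to0.$$

*Then $(\hat\alpha-\alpha)/\widehat{\mathrm{se}}$ converges in distribution to $\mathcal N(0,1)$, uniformly over these instances.*

*Proof.* We argue along an arbitrary sequence of instances. Put $T_i=W_i/M(\lambda_i)$ and $\xi=\sum_iw_iT_i$, so that $\mathbb E\xi=0$. Applying (7) to fourth powers gives $\mathbb E[W_i^4\mid x]\le Ce^{-4\lambda_ig(x)}$. Hence

$$\mathbb ET_i^2\le C\lambda^a,\qquad\mathbb E\xi^4\le C\lambda^{3a}.$$

For a lower bound on the variance, condition on $X$ and use (2):

$$\mathbb E\xi^2\ge\sum_{i,j}w_iw_j\frac{M(\lambda_i+\lambda_j)}{M(\lambda_i)M(\lambda_j)}
=e^{-b_0}\lambda^a\Big(\sum_{i,j}\frac{w_iw_j2^{(i+j)a}}{(2^i+2^j)^a}+o(1)\Big).$$

The last double sum equals

$$\frac1{\Gamma(a)}\int_0^\infty\Big(\sum_iw_i2^{ia}e^{-2^it}\Big)^2t^{a-1}\,dt,$$

which is positive because distinct exponentials are linearly independent. Thus $v:=\mathbb E\xi^2\asymp\lambda^a$.

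Let $\bar\xi$ be the average of the $n$ copies $\xi_l$. Expanding the logarithms in (5) gives

$$\lambda(\hat\alpha-\alpha)=-\bar\xi+O_{\mathbb P}(\lambda^a/n)+O(\lambda^{-\rho}).$$

Both remainders are $o_{\mathbb P}(\sqrt{v/n})$ by the assumptions on $n$. Also, $\mathbb E\xi^4/(nv^2)\to0$. This gives both Lyapunov's condition and $\sum_l\xi_l^2/(nv)\to1$ in probability.

Finally, replacing $M(\lambda_i)$ by $\hat M_i$ changes each $\xi_l$ by at most a common $o_{\mathbb P}(1)$ factor times $\sum_i|T_{li}|$. The mean square of these changes is $o_{\mathbb P}(v)$. Slutsky's theorem completes the proof. ∎

### A.3 The Sequential Case

**Proposition A.6.** *On $\mathcal S(\gamma,s,A)$ with $\gamma\le\bar\gamma$, suppose $|\theta-\alpha|\le1/\lambda$. Then the variables $V_i=BW_i$ from §2.3 satisfy (8). The expected number of runs per configuration is at most $C\kappa(\lambda)$, where*

$$\kappa(\lambda)=\begin{cases}\lambda^{2-a}&\gamma<4,\\ \log^2\lambda&\gamma=4,\\1&\gamma>4.\end{cases}$$

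*Proof.* Fix $x$ and let $z=g(x)-\alpha\in[0,2]$. Imagine that every stage is carried out, and let $\phi_j$ be the probability of failing stage $j$. Given $x$, the weight $B$ is a product of independent factors with mean $1$ and second moment $1-\phi_j+\phi_j/p_0$. These factors are independent of $W_i$, so $\mathbb EV_i=M(\lambda_i)$.

*Second moment.* If $z\le2^{-j}$, the threshold exceeds $g(x)$ by at least $2^{-j}$, and Chebyshev's inequality gives $\phi_j\le1/v_j$. Since $\sum_j1/v_j\le5$, these stages contribute a factor of at most $e^{5/p_0}$ to $\mathbb E[B^2\mid x]$.

There are at most $1+\log_2(1+\lambda z)$ other stages, and each contributes at most $1/p_0$. Thus $\mathbb E[B^2\mid x]\le C(1+\lambda z)^{\bar\gamma+1}$, and

$$\mathbb EV_i^2\le Ce^{-2\lambda_i\alpha}\,\mathbb E\big[(1+\lambda z)^{\bar\gamma+1}e^{-2\lambda z}\big]\le Ce^{-2\lambda_i\alpha}H(\lambda).$$

Proposition A.1 turns this into (8).

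*Cost.* If $z\ge(4+p_0^{-1/2})2^{-j}$, Chebyshev's inequality gives $1-\phi_j\le p_0$. The configuration then survives stage $j$ with probability at most $2p_0=2^{-\bar\gamma}$. So it reaches stage $j$ with probability at most $C(1+2^jz)^{-\bar\gamma}$, where stage $J+1$ denotes the Poisson runs.

Since $\mu(z\le t)\le Ct^a$ and $a<\bar\gamma$, this bound averages to at most $C2^{-ja}$. The expected cost is therefore at most

$$C\sum_{j=1}^J2^{j(2-a)}v_j+C\lambda^{2-a}.$$

Use $v_j\le(J+1-j)^2$ when $a<2$, $v_j\le J$ when $a=2$, and $v_j\le j^2$ when $a>2$. ∎

**Theorem A.7.** *There is a blind sequential procedure, depending on $N,s,A,\bar\gamma$, whose error on $\mathcal S(\gamma,s,A)$ is at most $Ce_N$ for all $\gamma\le\bar\gamma$ and $N\ge2$, where*

$$e_N=\begin{cases}N^{-1/2}&\gamma<4,\\N^{-1/2}\log N&\gamma=4,\\N^{-s/(2s+\gamma-4)}&\gamma>4.\end{cases}$$

*Proof.* Since $|\alpha|\le1$, we may assume $N$ is large. Spend half the budget on Theorem A.4. With probability at least $0.9$, this identifies $\gamma$ and gives a pilot within $1/\Lambda_1$ of $\alpha$, where $\Lambda_1=N^{1/(2s+\gamma)}$. Define

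$$\Lambda_*=N^{2/(2s+(\gamma-4)_+)},\qquad\Lambda_{k+1}=\min\{\Lambda_k^{(s+2)/4},\Lambda_*\}.$$

The sequence reaches $\Lambda_*$ by an index $k_0$ that depends only on $s$ and $\bar\gamma$. Direct substitution shows that, for $2\le\lambda\le\Lambda_*$,

$$\lambda^{a/2-1}\sqrt{\kappa(\lambda)/N}\le e_N,\qquad\Lambda_*^{-s/2}\le e_N,\qquad\Lambda_*e_N\to0. \tag{9}$$

Make $k_0$ passes with fresh data. Pass $k$ uses screening at scale $\lambda=\Lambda_k$, the preceding estimate as its pilot, and $n=\lfloor cN/\kappa(\Lambda_k)\rfloor$. Abort if it would exceed $N/(2k_0)$ runs.

Suppose its pilot is within $1/\Lambda_k$ of $\alpha$. For small $c$, Proposition A.6 and Markov's inequality bound the chance of aborting by $1/(20k_0)$. By (9), $\lambda^a/n\le C(\Lambda_*e_N)^2\to0$. Hence Proposition A.3 gives error at most

$$C(\Lambda_k^{-s/2}+e_N),$$

except with probability $1/(20k_0)$. Because $s/2>(s+2)/4$ and $\Lambda_*e_N\to0$, this error is below $1/\Lambda_{k+1}$ for large $N$. So the next pilot is valid.

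The last pass has error at most $Ce_N$, and the total failure probability is at most $0.2$. ∎

### A.4 The Lower Bounds

**Theorem A.8.** *Let $\mu$ be uniform on $[0,1]^d$, with $d\ge\gamma$ and $A\ge A_0(s,\gamma)$. The following hold on $\mathcal S(\gamma,s,A)$, even when the noise is known to be normal with variance $1/4$.*

*(a) Every parallel procedure has error at least $cN^{-s/(2s+\gamma)}$, even if $\Psi$ is a known affine map.*

*(b) Every sequential procedure has error at least $cN^{-s/(2s+(\gamma-4)_+)}$. For $\gamma>4$, so does every estimator given only $N$ noise-free scores from random search.*

*(c) Let $r_*=N^{4/(2s+\gamma)}$ and $1\le r\le r_*$. Every parallel procedure that trains each configuration at most $r$ times has error at least*

$$c\,(r_*/r)^{s\gamma/(8s+8\gamma)}\,N^{-s/(2s+\gamma)}.$$

*Proof.* Suppose two instances, or mixtures of instances, have minima $\delta$ apart. An error below $\delta/2$ requires their data distributions to have total variation distance at least $1/2$. By Pinsker's inequality, it suffices to make their Kullback–Leibler divergence at most $1/8$.

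Let the features be uniform on $Q=[-b,b]^\gamma$, where $b=1/(4\sqrt\gamma)$. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $u_*\in Q/2$ and small $\ell$, put $h=\ell^2$, $\delta=\ell^s$, and

$$f_0(u)=|u-u_*|^2,\qquad f_1(u)=f_0(u)-\delta\chi(f_0(u)/h).$$

The minima are $0$ and $-\delta$. Both functions have bounded $C^s$ norm, are at most $1/4$ in absolute value, and exceed their minimum by at least $|u-u_*|^2$. So both define instances in $\mathcal S$.

**Part (a).** Let $\Psi$ rescale the first $\gamma$ coordinates onto $Q$. By averaging, some $u_*\in Q/2$ has an expected number of at most $CN\ell^\gamma$ runs with features within distance $\ell$. The divergence is then at most $CN\ell^\gamma\delta^2$. Take $\ell=cN^{-1/(2s+\gamma)}$.

**Hiding the features.** For the other parts, set $u_*=0$, and let $\nu_i$ be the distribution of $f_i$ under uniform features. Divide both $[0,1]^d$ and $Q$ into $K^{d\gamma}$ congruent cubes, and match them by a uniformly random bijection. Let $\Psi$ send each cube to its partner by a Borel map that preserves the uniform distribution. Every resulting instance lies in $\mathcal S$.

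A procedure visits at most $N$ cubes, and their partners are sampled without replacement. As $K\to\infty$, this approaches sampling with replacement, and the oscillation of $f_i$ on a cube tends to zero. The noise is normal, so the data are within $o(1)$ in total variation of an *ideal experiment*. In it, each newly visited cube has a constant loss drawn independently from $\nu_i$. It therefore suffices to bound the divergence in the ideal experiment.

**Part (b).** Shifting a surface by a constant $\delta$ gives divergence at most $2N\delta^2$ under any design. This proves the bound $cN^{-1/2}$.

Now let $a>2$. The ideal experiment can be simulated from $N$ independent draws from $\nu_i$, so both remaining claims follow from a bound on $N\,\mathrm{KL}(\nu_0\|\nu_1)$.

The measure $\nu_1$ is the image of $\nu_0$ under $t\mapsto t-\delta\chi(t/h)$. Their densities compare as follows:

- On $[-\delta,h/2-\delta]$, they are $c_\gamma y_+^{a-1}$ and $c_\gamma(y+\delta)^{a-1}$. They differ by at most $C\delta(y+\delta)^{a-2}$.
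- On $[h/2-\delta,h]$, their ratio is $1+O(\delta/h)$.
- Above $h$, they agree.

Bounding the divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(\nu_0\|\nu_1)\le C\delta^2\int_0^ht^{a-3}\,dt+C(\delta/h)^2h^a\le C\ell^{2s+\gamma-4}.$$

Take $\ell=cN^{-1/(2s+\gamma-4)}$.

**Part (c).** The design is drawn in advance, so its distinct configurations lie in distinct cubes with probability tending to $1$ as $K\to\infty$. For a configuration trained $k\le r$ times, the average score is sufficient. Its density is $q_i=\nu_i*\varphi_\sigma$, where $\varphi_\sigma$ is the centered normal density with standard deviation $\sigma=1/(2\sqrt k)$.

Suppose $h\le1/(2\sqrt r)$. The functions $f_0$ and $f_1$ differ by at most $\delta$, and only on a set of probability $O(h^a)$ where both lie in $[-\sigma,\sigma]$. Hence

$$|q_1(y)-q_0(y)|\le C\delta h^a\sup_{|z|\le\sigma}|\varphi_\sigma'(y-z)|,\qquad q_0(y)\ge c\sigma^a\inf_{|z|\le\sigma}\varphi_\sigma(y-z).$$

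After rescaling $y$ by $\sigma$, these bounds give

$$\mathrm{KL}(q_1\|q_0)\le\int\frac{(q_1-q_0)^2}{q_0}\le C\delta^2h^{2a}\sigma^{-a-2}\le Ck\,r^{\gamma/4}\ell^{2s+2\gamma}.$$

Summing over configurations bounds the total divergence by $CNr^{\gamma/4}\ell^{2s+2\gamma}$. Take $\ell=c(Nr^{\gamma/4})^{-1/(2s+2\gamma)}$. The condition on $h$ follows from $r\le r_*$, and $\delta=\ell^s$ has the stated order. ∎

### A.5 The Singular Case

We use the following theorem of Comte, Lion and Rolin (2000). In a globally subanalytic family of sets of finite volume, the volume is a polynomial in finitely many globally subanalytic functions of the parameter and their logarithms. We also use the standard fact that a globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$.

**Theorem A.9.** *There is a blind parallel procedure, depending only on $N$, with the following guarantee. Let $d\ge1$, let $\mu$ be uniform on $[0,1]^d$, let $g$ be bounded and subanalytic, and assume (1). For every $\eta>0$,*

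$$\mathbb P\big(|\hat\alpha-\alpha|>N^{-1/2+\eta}\big)\to0.$$

*The limit $a=\lim_{t\downarrow0}\log\mu(g\le\alpha+t)/\log t$ exists, and the procedure also estimates it consistently.*

*Proof.* Constants may now depend on $g$. We may assume $\eta<1/2$.

**The expansion.** Let $F(t)=\mu(g\le\alpha+t)$. Bounded subanalytic sets are globally subanalytic, so the cited results give integers $q\ge1$ and $L\ge0$ such that, for small $t>0$,

$$F(t)=\sum_{l=0}^L(\log t)^l\sum_{j\ge0}c_{jl}t^{j/q},\qquad|c_{jl}|\le C^{j+1}.$$

Negative powers are absent because $F$ is bounded. Some coefficient is nonzero because $F(t)>0$ for $t>0$. The least exponent that occurs is the limit $a$ in the statement.

For an integer $k\ge1$, keep the terms with $j/q\le k$. The remainder is at most $C^k(t^k+t^{k+1})$ for every $t>0$. For small $t$, this follows by summing a geometric series. For other $t$, bound $F$ and the retained terms separately.

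Since $H(\lambda)=\lambda\int_0^\infty e^{-\lambda t}F(t)\,dt$, we obtain, for $\lambda\ge2$,

$$H(\lambda)=\sum_{\substack{p\in q^{-1}\mathbb Z\\a\le p\le k}}\lambda^{-p}P_p(\log\lambda)+O\big(C^k(k+1)!\,\lambda^{-k}\big), \tag{10}$$

where each $P_p$ is a polynomial of degree at most $L$. In particular, for some $c>0$ and integer $l_*\ge0$,

$$H(\lambda)=c\lambda^{-a}(\log\lambda)^{l_*}\big(1+O(1/\log\lambda)\big). \tag{11}$$

**The procedure.** Let $k$ be the largest positive integer with

$$D:=k(k\cdot k!+1)\le\log\log\log N,$$

and output $0$ if there is none. Set $\lambda=N^{1/(2k)}$, $\lambda_i=2^i\lambda$ for $0\le i\le D$, $r=\lambda_D^2$, and $n=\lfloor N/(2r)\rfloor$. Then

$$k\to\infty,\qquad\lambda\to\infty,\qquad D=o(\log\log\lambda),\qquad r=N^{o(1)}.$$

Compute $\hat M_0,\dots,\hat M_D$ from (4). The total Poisson count has mean at most $N/2$, so it is within budget with probability tending to $1$. Define the pilots

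$$\theta_0=\frac1\lambda\log\frac{\hat M_1^2}{\hat M_0\hat M_2},\qquad\hat a=\log_2\frac{\hat M_2\hat M_0^2}{\hat M_1^3}.$$

Let $\mathcal P$ consist of the nonnegative multiples of $1/k!$ in $[\hat a-1/2,k]$. Define new weights and an estimating function by

$$\Pi(z)=\prod_{p\in\mathcal P}(z-2^{-p})^k=\sum_{i=0}^Dw_iz^i,\qquad S(\theta)=\sum_{i=0}^Dw_ie^{\lambda_i\theta}\hat M_i.$$

Note that $\sum_i|w_i|\le2^D$. Output the least root of $S$ in the interval $|\theta-\theta_0|\le1/(\lambda\sqrt{\log\lambda})$.

**The pilots.** Write $\hat M_i=M(\lambda_i)(1+\epsilon_i)$. By Proposition A.2, the monotonicity of $H$, and (11),

$$\mathbb E\epsilon_i^2\le\frac{eH(2\lambda_i)}{nH(\lambda_i)^2}\le\frac{e}{nH(\lambda_D)}=N^{-1+o(1)}.$$

Thus $\max_i|\epsilon_i|\le N^{-1/2+\eta/2}$ with probability tending to $1$. We work on this event. Equation (11) gives

$$\lambda|\theta_0-\alpha|+|\hat a-a|=O(1/\log\lambda), \tag{12}$$

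which proves that $\hat a$ is consistent.

For large $N$, we have $|\hat a-a|\le1/4$ and $k\ge\max(q,L+1)$. Every exponent in (10) then belongs to $\mathcal P$, and every $p\in\mathcal P$ is at least $a-3/4$.

**The root.** Rescale the estimating function as

$$G(x)=\frac{S(\alpha+x/\lambda)}{H(\lambda)}=\sum_iw_ie^{2^ix}\frac{H(\lambda_i)}{H(\lambda)}(1+\epsilon_i).$$

Each main term of (10), evaluated at $\lambda_i$, is $2^{-ip}$ times a polynomial in $i$ of degree less than $k$. The weights annihilate it, because $\Pi$ has a root of multiplicity $k$ at $2^{-p}$. Since $\lambda^{-k}=N^{-1/2}$,

$$|G(0)|\le2^D\left(\frac{C^k(k+1)!\,N^{-1/2}}{H(\lambda)}+\max_i|\epsilon_i|\right)\le N^{-1/2+\eta/2+o(1)}.$$

By (11), $H(\lambda_i)/H(\lambda)=2^{-ia}(1+O(D/\log\lambda))$. So, uniformly for $|x|\le2/\sqrt{\log\lambda}$,

$$G'(x)=\Pi(2^{1-a})+O\big(C^D/\sqrt{\log\lambda}\big).$$

Every linear factor of $\Pi(2^{1-a})$ is at least $c_1=2^{-a}(2-2^{3/4})\in(0,1)$. Because $D=o(\log\log\lambda)$, it follows that

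$$G'(x)\ge c_1^D/2=N^{-o(1)}$$

throughout this range. Hence $G$ has exactly one root $x_*$ there, and $|x_*|\le N^{-1/2+\eta/2+o(1)}$.

By (12), the rescaled search interval lies within this range and contains $x_*$. Therefore $|\hat\alpha-\alpha|=|x_*|/\lambda\le N^{-1/2+\eta}$ for large $N$. ∎
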